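# How Many Customers Should Be Rewarded? Large Contests for Demand Response with Phantom Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A demand response aggregator divides a fixed bonus pool among $N$ identical, risk neutral customers. Each customer exerts effort, learns her true load reduction, and can then inflate the measured one. Both actions have quadratic costs. We ask how many customers a rank-order contest should reward in order to maximize the true reduction in symmetric equilibrium. For log-concave noise and no falsification, the known answer is one. With falsification, we show that a bounded number of prizes buys only a bounded reduction, however many customers compete. For log-concave noise with a regular, nonincreasing upper tail, we then determine the number of prizes and the shape of the prize schedule in every optimal contest as $N\to\infty$. For Gaussian noise the number $K$ of prizes grows as $(\log N)^2$, and the limiting schedule is proportional to $\log^2(K/k)$ at rank $k$. For logistic and uniform noise the number grows as $N^{1/2}$ and $N^{2/3}$. All leading constants are explicit. These contests are also asymptotically optimal among all rules that divide the pool according to the measured reductions.

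## I. Introduction

Incentive-based demand response (DR) pays customers for consuming less than a baseline. A customer who foresees a DR event can raise her baseline and be paid for a reduction that never took place. Ghavidel Dobakhshari and Gupta [1] model this *phantom demand response* as hidden effort followed by costly falsification. In their contract, a demand response aggregator (DRA) pays a share of the true reduction together with a bonus on the measured one. They let customers compete through a Cournot bonus, and argue that any target can be met by enrolling enough customers.

The example bonuses in [1] can be negative, and the linear one is unbounded. Suppose instead that the DRA sets aside a fixed pool and cannot impose fines. It must then decide how widely to spread the money. Paying only the highest reports is attractive, since an exceptional reduction is the best evidence of effort. However, large prizes are spent on inflating baselines. In this paper we ask where the balance lies.

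Without falsification, this is the prize design problem for the tournaments of Lazear and Rosen [2]. Drugov and Ryvkin [3] show that a single prize is optimal when the noise has an increasing hazard rate. Drugov, Ryvkin and Zhang [4] add a performance standard and, for log-concave noise, extend optimality to anonymous monotone pay schemes. In these works the marginal incentive is linear in the prizes. In our problem it depends on them through a nonlinear differential equation. Multiple prizes are known to arise in all-pay contests with private abilities and convex costs [5], [6], where the designer values the bid itself. Here the bid is a falsification, and the DRA values an earlier action. Rank-based rewards for energy savings are designed in [7], for a continuum of customers who cannot falsify.

Closer to our setting is the work on manipulation. Crocker and Slemrod [8] show, for one agent, that rewarding effort through reports forces some misreporting. Gilpatric [9] studies cheating and its deterrence in contests. Li and Qiu [10] allocate a given number of items to agents who inflate exogenous types at linear cost, with a welfare objective. Qiu, Yu and Xu [11] let contestants choose creative and mechanistic effort before the noise is realized, and find that more skewed prizes help. None of these works determines the optimal number of prizes when falsification follows the realization of output.

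Our main contribution is to determine this number for large $N$, under Assumptions 1 and 2 on the noise. For a pool $W$, falsification weight $\beta$ and Gaussian noise of variance $\sigma^2$, every optimal contest awards
$$(1+o(1))\,\frac{4W}{\beta\sigma^2}\,(\log N)^2$$
positive prizes. For every noise distribution in our class, we find the corresponding number and the limit shape of the schedule. We also show that no other division of the pool based on the reports does asymptotically better.

Section II states the problem, and Section III introduces the contests. Section IV contains the main results, which Section V illustrates. Section VI concludes. Proofs are in the Appendix.

*Notation.* We write $z_+=\max(z,0)$, and $\mathrm{Bin}(n,p)$ is the binomial law. The relation $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ is bounded away from $0$ and $\infty$. Unless stated otherwise, limits are taken as $N\to\infty$ with $W$, $\beta$ and the noise distribution fixed. For a function $V$ of the noise $e$, we abbreviate $\mathbb E[V(e)]$ to $\mathbb E[V]$.

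## II. Problem Statement

### A. Timeline

The DRA announces a contract to $N\ge2$ customers. Customer $i$ privately chooses an effort $a_i\in\mathbb R$ and learns her true reduction $x_i=a_i+e_i$. She then adjusts her base load so that the meter records a reduction $R_i$, which we call her report. She observes nothing about the other customers. The bonus is paid after the event, and the share is paid much later.

**Assumption 1.** The $e_i$ are i.i.d. with mean zero and a log-concave density $f$, whose support has interior $\mathcal S=(\underline e,\bar e)$. There is a mode $x_m<\bar e$, so that $f$ is nonincreasing on $(x_m,\infty)$.

Let $F$ be the distribution function, $\bar F=1-F$, $Q=\bar F^{-1}$ and $\bar f=\sup f$. The inverse hazard rate at the upper quantile $p\in(0,1)$ is
$$\rho(p)=\frac{p}{f(Q(p))}.$$

**Assumption 2.** Near $0$, the function $\rho$ has a continuous positive derivative. For some $\gamma\ge0$ and all $u>0$, $\rho'(pu)/\rho'(p)\to u^{\gamma-1}$ as $p\to0$.

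### B. Utility Functions

As in [1], the payment is $P_i=\alpha x_i/N+B_i$, with a given $\alpha\in[0,1)$. Customer $i$ maximizes the expectation of
$$P_i-\frac{a_i^2}{2}-\frac\beta2(R_i-x_i)^2,\qquad\beta>0.$$
A *bonus rule* is a collection of bounded, nonnegative, measurable functions $B_i(R_1,\dots,R_N)$. We do not require symmetry, monotonicity or concavity. An *equilibrium* is a Nash equilibrium in which each customer chooses a deterministic effort and a measurable report function. Ex ante individual rationality is automatic, since zero effort and a truthful report give a nonnegative expected utility.

### C. Problem Formulation

The shares alone induce a total expected reduction $\alpha$. The reduction bought by the bonus is therefore $A=\sum_ia_i-\alpha$. For a given $W>0$, the DRA solves
$$\mathcal P_1:\quad\max A\quad\text{over bonus rules with }\sum_iB_i\le W\text{ and their equilibria.}$$
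The budget must hold for every profile of reports.

## III. Structure of the Proposed Contract

### A. Some Intuitive Contracts

**Example 1.** The Cournot bonus $R_i(\lambda_0-\sum_jR_j)$ of [1] fines a customer with a positive report whenever the total exceeds $\lambda_0$. It is therefore infeasible in $\mathcal P_1$.

**Example 2.** Give the whole pool to the highest report, and let the noise be $\mathcal N(0,\sigma^2)$. If falsification were impossible, the first order condition would give
$$A=\frac{W}{\sigma^2}\,\mathbb E[\max_ie_i]\sim\frac W\sigma\sqrt{2\log N}.$$
With falsification, Theorem 1 below gives $A\le\sqrt{8\beta W}$ in symmetric equilibrium, for every $N$.

The response to a general rule follows from the usual envelope argument; compare [1], [8]. Fix an equilibrium. Let $\bar B_i(R)$ be the expected bonus of customer $i$ when she reports $R$, and put
$$U_i(e)=\sup_R\Big\{\bar B_i(R)-\frac\beta2(R-a_i-e)^2\Big\},\qquad e\in\mathbb R.$$

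**Lemma 1.** *The function $U_i$ is bounded, nonnegative and Lipschitz with constant $(2\beta\sup\bar B_i)^{1/2}$. Almost surely,*
$$R_i-x_i=\frac{U_i'(e_i)}{\beta},\qquad\bar B_i(R_i)=U_i(e_i)+\frac{U_i'(e_i)^2}{2\beta}.$$
*Moreover, $a_i=\alpha/N+\mathbb E[U_i']$.*

*Proof.* See Appendix.

**Remark 1.** The expected phantom reduction $\sum_i\mathbb E[R_i-x_i]$ equals $A/\beta$ under every rule. For a given $A$, the DRA can only choose how this amount is distributed.

### B. Proposed Contract Structure

A *prize vector* $w$ satisfies $w_1\ge\dots\ge w_N\ge0$. We write $|w|=\sum_kw_k$ and set $w_k=0$ for $k>N$. The associated *contest* pays $w_k$ for the $k$-th highest report, and tied customers split their prizes equally. An *optimal contest* is a solution of
$$\mathcal P_2:\quad\max A\quad\text{over prize vectors with }|w|\le W\text{ and their symmetric equilibria.}$$
If customers are ranked by their noise, the expected prize at $e\in\mathcal S$ is
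$$b_w(e)=\mathbb E[w_{1+Y}],\qquad Y\text{ distributed as }\mathrm{Bin}(N-1,\bar F(e)).$$
Note that $N\mathbb E[b_w]=|w|$.

**Lemma 2.** *Let Assumption 1 hold, and let $w,v$ be prize vectors.*

*(i) There is a unique $C^1$ function $U_w$ on $\mathcal S$ with*
$$w_N\le U_w\le b_w,\qquad U_w'=\sqrt{2\beta(b_w-U_w)}.\tag{1}$$

*(ii) If $V$ is Lipschitz and $V+V'^2/(2\beta)\le b_w$ a.e., then $V\le U_w$. The map $w\mapsto U_w$ is nondecreasing, concave and continuous in the supremum norm. Also, $U_{w+v}\le U_w+b_v$.*

*(iii) Every symmetric equilibrium of the contest has $A=A(w):=N\mathbb E[U_w']$. Such an equilibrium exists if $2\beta w_1\bar f^2\le1$.*

*Proof.* See Appendix.

## IV. Design of the Contract

### A. An Impossibility Result

We first show that enrolling more customers cannot make up for offering few prizes.

**Theorem 1.** *Under Assumption 1, if $|w|\le W$ and at most $k$ prizes are positive, then*
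$$A(w)\le\sqrt{8\beta Wk},$$
*whatever the number of customers.*

*Proof.* See Appendix.

### B. Contract Design

Assumptions 1 and 2 hold from now on. We proceed in three steps. We first bound the value of $\mathcal P_1$, then show that contests approach the bound, and finally identify the optimal contests.

Define $q=q_N$ by
$$\frac{N\beta}{2}\int_0^q\big(\rho(q)^2-\rho(p)^2\big)\,dp=W.\tag{2}$$
The integral is continuous and nondecreasing in $q$. It vanishes at $0$ and is strictly increasing near $0$. Hence, for large $N$, the root is unique and tends to zero. Put
$$K=Nq,\qquad\lambda=\rho(q),\qquad D=q\rho'(q),\qquad\epsilon=D/\lambda,$$
$$I^*(e)=\big(\lambda-\rho(\bar F(e))\big)_+,\qquad\bar A=N\beta\,\mathbb E[I^*].$$

The first step applies the standard hazard rate calculation of screening and limited liability models [12], [13].

**Lemma 3.** *In any equilibrium of any bonus rule with expected total bonus $W_0$,*
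$$\lambda(\bar A-A)=W-W_0+\sum_{i=1}^N\left(\int U_i\,d\nu+\frac\beta2\,\mathbb E\Big[\Big(\frac{U_i'}{\beta}-I^*\Big)^2\Big]\right).\tag{3}$$
*Here $\nu$ is the probability measure whose distribution function is $F+\lambda f$ below $Q(q)$ and $1$ above it. For every prize vector $w$, (3) also holds with $U_i=U_w$, $A=A(w)$ and $W_0=|w|$. In particular, the value of $\mathcal P_1$ is at most $\bar A$.*

*Proof.* See Appendix.

To describe the limits, set $\theta=\gamma$ if $\rho(0+)=0$, and $\theta=0$ otherwise. Define
$$\Lambda=1+\gamma+\theta,\qquad\ell(u)=\int_u^1s^{\gamma-1}ds,\qquad\phi(u)=(1+\theta)\int_u^\infty\ell(s)_+\,s^{\theta-1}ds.$$
The function $\Lambda\phi$ is a probability density. It is strictly decreasing on $(0,1]$ and vanishes on $[1,\infty)$.

**Theorem 2 (value).** *Under Assumptions 1 and 2, an optimal contest exists for all large $N$. The values of $\mathcal P_1$ and $\mathcal P_2$ both equal $(1-o(\epsilon))\bar A$. Further, $\epsilon\le1$ for large $N$, and*
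$$K\sim\frac{\Lambda W}{\beta\lambda D}\to\infty,\qquad\bar A\sim\frac{\Lambda}{1+\gamma}\,\frac W\lambda.\tag{4}$$

**Theorem 3 (shape).** *Under Assumptions 1 and 2, consider prize vectors with $|w|\le W$ and $A(w)=(1-o(\epsilon))\bar A$; for instance, any sequence of optimal contests. Then*
$$\frac KW\,w_{\lceil Ku\rceil}\longrightarrow\Lambda\phi(u)$$
*for every $u>0$, and also in $L^1(0,\infty)$.*

Theorem 3 leaves room for many tiny prizes beyond rank $K$. The next result shows that an optimal contest has none past rank $(1+o(1))K$.

**Theorem 4 (number of prizes).** *Under Assumptions 1 and 2, every sequence of optimal contests satisfies*
$$\#\{k:w_k>0\}\sim K.$$

*Proofs.* See Appendix.

**Remark 2.** Since $\phi$ is strictly decreasing on $(0,1]$, the number of distinct prize levels tends to infinity. Equal prizes for a top group, which suffice without falsification [3], are strictly suboptimal for large $N$.

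**Remark 3.** By (4), a fixed pool can meet every target through enrollment if and only if $\rho(0+)=0$, that is, if and only if the hazard rate is unbounded.

### C. Example Contracts

**Corollary 1.** *Let $\omega=W/(\beta\sigma^2)$. Optimal contests have the following asymptotics.*

| Noise | Number of prizes | Shape $\Lambda\phi(u)$ on $(0,1]$ | Reduction $A$ |
|---|---|---|---|
| $\mathcal N(0,\sigma^2)$ | $4\omega(\log N)^2$ | $\frac12(\log u)^2$ | $\frac W\sigma\sqrt{2\log N}$ |
| Logistic, scale $\sigma$ | $(2\omega N)^{1/2}$ | $2(u-1-\log u)$ | $\frac W\sigma$ |
| Uniform, length $\sigma$ | $(3\omega N^2)^{1/3}$ | $3(1-u)^2$ | $\frac{3W}{2\sigma}\left(\frac N{3\omega}\right)^{1/3}$ |

*Proof.* See Appendix.

### D. Extensions

*1) A common shift.* Suppose that weather adds the same constant to every $x_i$, and that the customers know this constant. Adding it to every report changes neither the ranks nor the falsification costs. Thus the optimal contests do not depend on it. A DRA that does not know the shift does asymptotically as well as one that knows it and may use any bonus rule. This invariance is a classical advantage of ranks [14], [7].

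*2) A noisy share.* Suppose that the share is paid on $x_i+n_i$, where the error $n_i$ has a finite mean that the customers cannot affect. Expected utilities change by constants, so the equilibria and Theorems 1–4 are unchanged.

## V. Illustration and Discussion

Take uniform noise of length one, $\beta=1$ and $N=10^6$. For $W=1/3$, equation (2) gives $q=\lambda=0.01$ and $\bar A=50$. Consider the $10^4$ prizes
$$w_k=\Big(q-\frac{k-1}{N-1}\Big)_+^2,$$
which cost at most $1/3+10^{-4}$ in total. Jensen's inequality gives $b_w\ge(q-\bar F)_+^2$. Lemma 2 with $V=(q-\bar F)_+^2/2$ then shows that an equilibrium exists and that $A(w)\ge50$. By (3), no bonus rule with the same budget exceeds $50.01$. By Theorem 1, a single prize with this budget yields less than $1.64$.

The following heuristic explains the Gaussian rate. Spreading the pool over $k$ ranks lowers the return on money from $\sqrt{2\log N}/\sigma$ to about $\sqrt{2\log(N/k)}/\sigma$. This is a relative loss of about $\log k/(2\log N)$. With the limiting schedule, falsification consumes a fraction of about $2\omega\log N/k$ of the pool. The sum of the two losses is smallest at $k=4\omega(\log N)^2$.

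Both losses vanish in the limit, so first order optimality cannot identify $k$. This is why Theorem 2 needs the precision $o(\epsilon)$. The Gaussian formula also replaces $\log(N/K)$ by $\log N$, and so it converges slowly.

## VI. Conclusion and Future Directions

For log-concave noise with a regular tail, costly baseline inflation replaces the single optimal prize by a graded schedule. The length and shape of this schedule are set by the upper tail of the noise. Our characterization is asymptotic, and it assumes identical customers and quadratic costs. The exact optimum for a given $N$, unequal falsification weights, and heavy-tailed noise are not treated here.

## Appendix

Put $J(p)=f(Q(p))$ and $p_m=\bar F(x_m)>0$. We have $Q'=-1/J$ and $J'=-(\log f)'\circ Q$ a.e. Thus $J$ is concave, and it is nondecreasing on $(0,p_m)$. It follows that $\rho=p/J$ is nondecreasing.

Write $df=\mu^--\mu^+$, including any jumps at the ends of the support. The positive measures $\mu^-$ and $\mu^+$ lie to the left and right of $x_m$, respectively, and each has mass $\bar f$. Lipschitz functions on $\mathcal S$ are extended to its closure by continuity. For bounded Lipschitz $V$,
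$$\mathbb E[V']=\int V\,d\mu^+-\int V\,d\mu^-.\tag{5}$$

### Proof of Lemma 1

A truthful report shows that $U_i\ge0$, and clearly $U_i\le\sup\bar B_i$. Only reports within $(2\sup\bar B_i/\beta)^{1/2}$ of the true reduction matter in the supremum. This gives the Lipschitz constant.

In equilibrium, $R_i$ attains the supremum almost surely. Where $U_i$ is differentiable, the parabola associated with a maximizer touches it from below, so $U_i'(e_i)=\beta(R_i-x_i)$. Substitution gives the formula for $\bar B_i(R_i)$.

The best utility available with effort $a'$ is
$$\frac{\alpha a'}N-\frac{a'^2}{2}+\mathbb E[U_i(a'-a_i+e)].\tag{6}$$
This is differentiable in $a'$, because $U_i$ is Lipschitz and $e$ has a density. Its derivative must vanish at $a'=a_i$. ∎

### Proof of Lemma 2

*(i) and (ii).* Solve $U'=\sqrt{2\beta(b_w-U)_+}$ to the right of a point $y\in\mathcal S$, with $U(y)=w_N$. Since $b_w$ is nondecreasing, the solution stays in $[w_N,b_w]$. These solutions are uniformly bounded and uniformly Lipschitz. As $y\downarrow\underline e$, a subsequence converges locally uniformly to a solution $U_w$ of (1).

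Let $V$ be as in (ii). Since $V\le b_w$ and $b_w(\underline e+)=w_N$, the function $(V-U_w)_+$ tends to zero at $\underline e$. Almost everywhere on the set where $V>U_w$, we have $V'\le\sqrt{2\beta(b_w-V)}\le U_w'$. Hence $(V-U_w)_+$ is nonincreasing, and so it vanishes.

This comparison gives uniqueness and monotonicity. It gives concavity because $V+V'^2/(2\beta)$ is convex in $V$ and $b_w$ is linear in $w$. Applied to $V=U_v-\max_k|w_k-v_k|$, it gives continuity.

Finally, $Z=U_{w+v}-U_w-b_v$ tends to zero at $\underline e$. Where $Z>0$, (1) gives $U_{w+v}'\le U_w'$, and so $Z'\le0$. Thus $Z\le0$.

*(iii).* The case of $N$ equal prizes is immediate, so assume $w_1>w_N$. In a symmetric equilibrium $\bar B_i$ is nondecreasing and at least $w_N$, and hence so is $U_i$. Adding the optimality inequalities of two types shows that optimal reports are nondecreasing in $e$.

The distribution of reports has no atom. Indeed, at an atom of mass $m$, a slightly higher report gains at least $m^{N-1}(w_1-|w|/N)>0$ at arbitrarily small cost. Thus reports and noise give the same ranking almost surely. Lemma 1 now shows that $U_i$ solves (1) and that $A=A(w)$.

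For existence, note that $b_w'>0$ on $\mathcal S$. At a zero of the nonnegative function $b_w-U_w$, its derivative would equal $b_w'>0$, which is impossible. Hence $I=U_w'/\beta$ is positive and $C^1$. Put $T(e)=e+I(e)$. Differentiating (1) gives $b_w'=\beta IT'$, so $T'>0$.

Let every customer choose the effort $a=(\alpha+A(w))/N$ and report $a+T(e)$. If type $e\in\mathcal S$ reports $a+T(y)$, her bonus net of falsification is $b_w(y)-\beta(T(y)-e)^2/2$. Its derivative in $y$ is $\beta T'(y)(e-y)$, so $y=e$ is best. A report above the range of $a+T$ is no better than the limit $y\uparrow\bar e$. A report below that range yields at most $w_N\le U_w(e)$. Hence the proposed reports are optimal, and $U_i=U_w$ on $\mathcal S$.

On all of $\mathbb R$ we have $0\le U_i'\le\sqrt{2\beta w_1}$ a.e. Unimodality gives $\int(f(y-h)-f(y))_+dy\le|h|\bar f$. Therefore $a'\mapsto\mathbb E[U_i'(a'-a+e)]$ is Lipschitz with constant $\bar f\sqrt{2\beta w_1}\le1$. It follows that (6) is concave. Its derivative vanishes at $a$, so no joint deviation in effort and report is profitable. ∎

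### Proof of Theorem 1

We may assume $1\le k\le N$. Put $s=(N-k)/(k+1)$. The function $Nb_w(Q(p))$ is the sum over $r\le k$ of $w_r$ times the $\mathrm{Beta}(r,N-r+1)$ density. Hence
$$N\int_0^1b_w(Q(p))(1-p)^{-s}dp=\sum_{r\le k}w_r\prod_{m=N-r+1}^N\frac m{m-s}\le W\Big(1+\frac1k\Big)^k,$$
because each $m$ exceeds $(k+1)s$. Also $\int_0^1(1-p)^sdp=(k+1)/(N+1)$. Since $U_w'\le\sqrt{2\beta b_w}$, the Cauchy–Schwarz inequality gives
$$A(w)^2\le2\beta Wk\Big(1+\frac1k\Big)^{k+1}\le8\beta Wk.\qquad∎$$

### Proof of Lemma 3

The function $1-p+\lambda J(p)$ is concave, has limit at least $1$ at $0$, and equals $1$ at $q$. It is therefore nonincreasing on $[q,1)$. So the function $G$ that equals $F+\lambda f$ below $Q(q)$ and $1$ above it is a distribution function.

Since $G-F=(\lambda-I^*)f$, integration by parts gives
$$\mathbb E[U]-\int U\,d\nu=\mathbb E[U'(\lambda-I^*)]$$
for bounded Lipschitz $U$. Completing the square,
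$$\mathbb E\Big[U+\frac{U'^2}{2\beta}\Big]+\frac\beta2\mathbb E[I^{*2}]-\lambda\mathbb E[U']=\int U\,d\nu+\frac\beta2\mathbb E\Big[\Big(\frac{U'}\beta-I^*\Big)^2\Big].$$
By (2), $\frac{N\beta}2\mathbb E[I^{*2}]=\lambda\bar A-W$. Sum over the customers, using Lemma 1 or (1), to obtain (3). ∎

### Tail Estimates

We use three standard facts [15, Ch. 1]. Let $h$ be positive and continuous near $0$, with $h(pu)/h(p)\to u^{\gamma-1}$ as $p\to0$, where $\gamma\ge0$.

- The convergence is locally uniform in $u>0$.
- (Potter) There is $p_1>0$ such that, whenever $p,pu\le p_1$, the ratio is at most $2u^{-5/4}$ for $u\le1$ and at most $2u^\gamma$ for $u\ge1$.
- (Karamata) If $h$ is integrable at $0$, then $ph(p)/\int_0^ph\to\gamma$.

For $0<u<1/q$, define
$$\ell_N(u)=\frac{\lambda-\rho(qu)}D,\qquad j_N(u)=\frac{J(qu)}{J(q)}=\frac u{1-\epsilon\ell_N(u)}.$$

**Lemma 4.** *We have $\epsilon\to\theta$. Locally uniformly on $(0,\infty)$, $\ell_N\to\ell$ and $j_N\to u^{1-\theta}$. For some constant $C$ and all large $N$,*
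$$\epsilon\le1,\quad j_N\le\max(1,u),\quad0\le\ell_N\le8u^{-1/4}\ \ (u\le1),\quad j_N|\ell_N|\le Cu^{\gamma+2}\ \ (u\ge1).$$
*Further, (4) holds, $KD^2\asymp\epsilon$, and*
$$\lambda\bar A=W+\beta KD^2\Big(\frac12\int_0^1\ell^2+o(1)\Big).\tag{7}$$
*For fixed $y>0$, replacing $W$ by $y^\Lambda W$ multiplies $q$ by $y+o(1)$.*

*Proof.* For $qu\le p_1$ we have $\ell_N(u)=\int_u^1\rho'(qs)/\rho'(q)\,ds$. This gives the limit of $\ell_N$ and its bound on $(0,1]$.

Since $D\ell_N(1/2)=\rho(q)-\rho(q/2)\to0$, we have $D\to0$. Thus $\epsilon\to0$ if $\rho(0+)>0$. Otherwise $\epsilon\to\gamma$ by Karamata's theorem. The limit of $j_N$ follows from $1-\theta\ell(u)=u^\theta$. The concavity of $J$ and its monotonicity near $0$ give $j_N\le\max(1,u)$ and $\epsilon=1-qJ'(q)/J(q)\le1$.

For $1\le u\le p_1/q$, Potter's bound gives $|\ell_N|\le2u^{\gamma+1}$. It also gives $1/\rho'(q)=O(q^{-\gamma})$. Hence, for $u>p_1/q$,
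$$j_N|\ell_N|=\frac u\epsilon\Big(1-\frac\lambda{\rho(qu)}\Big)\le\frac u\epsilon=O(uq^{-\gamma-1})=O(u^{\gamma+2}).$$

Changing variables, we have
$$W=\beta K\lambda D\int_0^1\Big(\ell_N-\frac\epsilon2\ell_N^2\Big),\qquad\bar A=\beta KD\int_0^1\ell_N.$$
Also $\int_0^1\ell=1/(1+\gamma)$ and $\frac12\int_0^1\ell^2=1/((1+\gamma)(1+2\gamma))$. By dominated convergence, the first integral in the display tends to $1/\Lambda$. This proves (4), (7) and $KD^2\asymp\epsilon$.

The same calculation shows that the monotone integral in (2) is asymptotic to $2q^2\rho(q)\rho'(q)/\Lambda$ as $q\to0$. This varies regularly with index $\Lambda$, which gives the last claim. ∎

For a function $V$ on $\mathcal S$, we use the rescalings
$$\tilde V(u)=\frac{V(Q(qu))}{\beta\lambda D},\qquad z_V(u)=\frac{V'(Q(qu))}{\beta D}=-j_N(u)\tilde V'(u).$$
Then $V+V'^2/(2\beta)$ rescales to $\tilde V+\epsilon z_V^2/2$, and $N\mathbb E[\,\cdot\,]$ becomes $K\int_0^{1/q}\cdot\;du$.

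### A Nearly Optimal Contest

**Lemma 5.** *There are prize vectors with $|w|=W$, with $w_k=0$ for $k\ge K$, and with $\lambda(\bar A-A(w))=o(\epsilon)$.*

*Proof. Step 1: the prizes.* Fix a small $\delta\in(0,1)$. Let $g$ be the continuous function that is zero on $[0,\delta/2]$, linear on $[\delta/2,\delta]$, and equal to $\ell_+$ on $[\delta,\infty)$. Put $\psi(u)=(1+\theta)g(u)u^{\theta-1}$ and
$$w_k=c_N\,\beta\lambda D\int_{k/K}^\infty\psi,$$
where $c_N$ is chosen so that $|w|=W$.

We have $g\le\ell_+$ and $\int_0^\infty\phi=1/\Lambda$. Thus (4) and a Riemann sum show that $c_N$ converges to some $c\ge1$, and that $c\to1$ as $\delta\to0$. Take $\delta$ small enough that $c\le2$. Then $\kappa=(1+\theta)c-\theta c^2$ lies in $[0,c]$.

With $Y$ distributed as $\mathrm{Bin}(N-2,qu)$, differentiation of $b_w$ gives
$$-\tilde b_w'(u)=c_N(N-1)q\;\mathbb E\int_{(1+Y)/K}^{(2+Y)/K}\psi.$$
The function $\psi$ is uniformly continuous and supported in $[0,1]$. By Chebyshev's inequality, the right side tends to $c\psi(u)$ uniformly for $u\le2$. For $u\ge2$ and large $N$, it is at most a constant times
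$$\mathbb P(Y\le K)\le e^K\,\mathbb E[e^{-Y}]\le e^{K-0.6Ku}\le e^{-Ku/10}.$$
Hence, uniformly in $0<u<1/q$,
$$-\tilde b_w'(u)=c\psi(u)+o(1)e^{-2u}.\tag{8}$$

*Step 2: a lower bound on $U_w$.* Define $V$ by $\tilde V=\tilde b_w-\epsilon\chi$, where
$$\chi(u)=c^2\int_u^\infty g(s)s^{\gamma-1}ds+\delta e^{-u}.$$
The integral equals $g(u)^2/2$ for $u\ge\delta$. For $u<\delta$ it is at least $\ell(\delta)^2/2\ge g(u)^2/2$.

By (8), Lemma 4, and the fact that $\theta\in\{0,\gamma\}$,
$$z_V=\kappa g-\epsilon\delta j_Ne^{-u}+o(1)e^{-u}\tag{9}$$
uniformly in $u$. The first two terms have opposite signs, and $j_N^2e^{-u}\le1$. Thus, for large $N$,
$$\tfrac12z_V^2\le\tfrac12c^2g^2+\big(\tfrac12\delta^2+o(1)\big)e^{-u}\le\chi.$$
This says that $V+V'^2/(2\beta)\le b_w$. Also, $V$ is bounded and Lipschitz, being a $C^1$ function of $\bar F\in[0,1]$. Lemma 2 gives $V\le U_w\le b_w$.

To the left of $x_m$, we have $b_w-V\le\beta D^2e^{-p_m/q}$. Hence (5) yields
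$$A(w)\ge N\mathbb E[V']-N\bar f\beta D^2e^{-p_m/q}=N\mathbb E[V']-o(KD^2).\tag{10}$$

*Step 3: the value.* Integration by parts gives $\mathbb E[V]=V(\underline e+)+\mathbb E[V'\rho(\bar F)]$, and $V(\underline e+)\le0$. Therefore
$$\lambda N\mathbb E[V']\ge N\mathbb E[V]+N\mathbb E\big[V'(\lambda-\rho(\bar F))\big]=W+\beta KD^2\int_0^{1/q}(z_V\ell_N-\chi)\,du.$$
For $u>1$, we have $\ell_N\le0$ and $z_V=j_N(-\tilde b_w'-\epsilon\delta e^{-u})$. So $z_V\ell_N\ge-o(1)u^{\gamma+2}e^{-2u}$ there, by (8) and Lemma 4. On $(0,1]$ we use (9) and $\int_0^1\ell\le1$. The lower limit of the last integral is then at least
$$\kappa\int_0^1g\ell-c^2\int_0^1g(s)s^\gamma ds-2\delta.$$
As $\delta\to0$ this tends to $\frac12\int_0^1\ell^2$, since $\int_0^1\ell(s)s^\gamma ds=\frac12\int_0^1\ell^2$. Compare with (7) and (10), noting that $\lambda$ is bounded, and let $\delta$ decrease to zero sufficiently slowly with $N$. ∎

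### Proof of Theorem 3

Write $U=U_w$. Since $\lambda\bar A\asymp1$, the hypothesis says that the left side of (3) is $o(KD^2)$. All terms on the right are nonnegative. Hence
$$|w|\to W,\qquad\int_0^{1/q}(z_U-\ell_+)^2du\to0,\qquad N\int U\,d\nu=o(KD^2).$$
The interval $[Q(2q),Q(q)]$ has $\nu$-measure $q(2-j_N(2))=q\epsilon j_N(2)|\ell_N(2)|$. As $U$ is nonnegative and nondecreasing,
$$N\int U\,d\nu\ge\beta KD^2\,\tilde U(2)\,j_N(2)\,|\ell_N(2)|.$$
It follows that $\tilde U(2)\to0$. Thus
$$\tilde U(u)=\tilde U(2)+\int_u^2\frac{z_U}{j_N}\longrightarrow\frac{\phi(u)}{1+\theta}$$
locally uniformly on $(0,2]$.

Consequently $\tilde b_w=\tilde U+\epsilon z_U^2/2$ converges in $L^1_{\rm loc}(0,2]$ to $\phi/(1+\theta)+\theta\ell_+^2/2=\phi$. The functions $\tilde b_w$ are nonnegative and nonincreasing, while $\phi$ is continuous and vanishes beyond $1$. So $\tilde b_w\to\phi$ pointwise on $(0,\infty)$.

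Put $\tilde w(u)=w_{\lceil Ku\rceil}/(\beta\lambda D)$. This is $O(K)$ uniformly in $u$, by (4). Fix $0<u_-<u<u_+$. Binomial tail bounds and the monotonicity of the prizes give, for some $c'>0$,
$$\tilde b_w(u_-)\ge(1-o(1))\tilde w(u),\qquad\tilde b_w(u_+)\le\tilde w(u)+O(Ke^{-c'K}).$$
Letting $u_\pm\to u$ shows that $\tilde w(u)\to\phi(u)$. Moreover,
$$\int_0^\infty\tilde w=\frac{|w|}{\beta K\lambda D}\to\frac1\Lambda=\int_0^\infty\phi.$$
Scheffé's lemma gives convergence in $L^1$, and (4) gives the stated normalization. ∎

### Proof of Theorem 2

By (5) and Lemma 2, $A(w)$ is continuous. It therefore attains its maximum over the compact set of prize vectors with $|w|\le W$. By Lemmas 3 and 5, this maximum is $(1-o(\epsilon))\bar A$.

Theorem 3 thus applies to every sequence of maximizers. Its $L^1$ convergence, on the interval $(0,1/K]$, gives $w_1\to0$. By Lemma 2(iii), every maximizer has a symmetric equilibrium once $N$ is large. Hence, for large $N$, the optimal contests are exactly the maximizers of $A(w)$.

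The value of $\mathcal P_1$ lies between that of $\mathcal P_2$ and $\bar A$. The remaining claims are in Lemma 4. ∎

### Proof of Theorem 4

Since $\phi>0$ on $(0,1)$, Theorem 3 gives at least $(1-o(1))K$ positive prizes. For the upper bound, fix $1<y<y'$ and put $n=\lceil y'K\rceil$. We show that, for large $N$, any maximizer $w$ with $w_n>0$ could be improved.

By (5), $A(w)=A^+(w)-A^-(w)$, where $A^\pm(w)=N\int U_w\,d\mu^\pm$. Both parts are nonnegative, nondecreasing and concave in $w$. Split $w=w^1+w^2$, with
$$w^1_k=(w_k-w_n)_+,\qquad w^2_k=\min(w_k,w_n).$$
Let $W_1=|w^1|$ and $W_2=|w^2|>0$.

*Step 1: removing $w^2$.* Let $\mathbf 1_k$ be the vector of $k$ unit prizes, so that $w^2=\sum_{k\ge n}(w_k-w_{k+1})\mathbf 1_k$. Let $Z_k$ be the $k$-th smallest of $N-1$ independent uniform variables, with $Z_N=1$. Then $\mathbb E[Z_k]=k/N$ and $b_{\mathbf 1_k}(e)=\mathbb P(Z_k>\bar F(e))$.

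Let $J_0$ equal $J$ on $(0,p_m)$ and $\bar f$ on $[p_m,1]$. This function is concave and nonnegative. For $k\ge n$ and large $N$, Jensen's inequality gives
$$N\int b_{\mathbf 1_k}\,d\mu^+=N\mathbb E[J_0(Z_k)]\le NJ_0(k/N)\le\frac k{\rho(y'q)}.$$
Since $U_w\le U_{w^1}+b_{w^2}$, we obtain
$$A^+(w)\le A^+(w^1)+\frac{W_2}{\rho(y'q)}.\tag{11}$$

*Step 2: a contest with a larger pool.* Apply Lemma 5 to the pool $\hat W=y^\Lambda W$. Denote the resulting prize vector by $\hat w$, and the root of (2) by $\hat q$. By Lemma 4, $\hat q\sim yq$, and the corresponding values of $\lambda$ and $\epsilon$ have the same orders as before.

Both $\hat w$ and $w^1$ vanish from rank $n$ on. For $v$ equal to either of them,
$$A^-(v)\le N\int b_v\,d\mu^-\le\xi:=N\bar f\hat W\,\mathbb P\big(\mathrm{Bin}(N-1,p_m)<n\big).$$
Since $n=o(N)$, the number $\xi$ is exponentially small in $N$. By (4), $\lambda/\epsilon\asymp K\lambda^3=O(N)$. Hence $\xi=o(\epsilon/\lambda)$.

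Now apply (3), for the pool $\hat W$, to the vector $w^1$. Together with Lemma 5, this gives
$$A^+(\hat w)-A^+(w^1)\ge A(\hat w)-A(w^1)-\xi\ge\frac{\hat W-W_1}{\rho(\hat q)}-o(\epsilon/\lambda).\tag{12}$$

*Step 3: reinvesting the money.* Put
$$\tau=\frac{W_2}{\hat W-W_1}\in(0,1),\qquad w'=(1-\tau)w^1+\tau\hat w.$$
Then $w'$ is a prize vector, $|w'|=|w|$, and $\tau\le W_2/(\hat W-W)$. Since $w'\le w+\tau\hat w$, Lemma 2 gives $A^-(w')\le A^-(w)+\tau\xi$. Combining this with the concavity of $A^+$, (11) and (12), we get
$$A(w')-A(w)\ge W_2\Big(\frac1{\rho(\hat q)}-\frac1{\rho(y'q)}-o(\epsilon/\lambda)\Big).$$
The error term does not depend on $w$, so the bound is valid however small $W_2$ is. By Lemma 4,
$$\frac1{\rho(\hat q)}-\frac1{\rho(y'q)}\sim\frac\epsilon\lambda\cdot\frac{\ell(y)-\ell(y')}{(yy')^\theta},$$
and $\ell(y)>\ell(y')$. Thus $A(w')>A(w)$ for large $N$, a contradiction. Hence $w_{\lceil y'K\rceil}=0$ for large $N$, and $y'>1$ was arbitrary. ∎

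### Proof of Corollary 1

All three laws satisfy Assumption 1. For Gaussian noise, let $t=Q(p)/\sigma$, so that $t\sim\sqrt{2\log(1/p)}$ as $p\to0$. Let $m(t)=t^{-1}-t^{-3}+O(t^{-5})$ be the Mills ratio. Then
$$\rho(p)=\sigma m(t)\sim\frac\sigma t,\qquad p\rho'(p)=\sigma m(t)\big(1-tm(t)\big)\sim\frac\sigma{t^3}.$$
So Assumption 2 holds with $\gamma=\theta=0$, and (4) reads $K\sim4\omega\log^2(N/K)$. This forces $\log(N/K)\sim\log N$.

For logistic noise, $\rho(p)=\sigma/(1-p)$, so $\gamma=1$ and $\theta=0$. For uniform noise, $\rho(p)=\sigma p$, so $\gamma=\theta=1$. Substitution in Theorems 2–4 gives the table. ∎
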